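# Online Learning for Global Cost Functions with Stateful Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online learning with a global cost, a decision maker repeatedly splits a unit of work among $k$ machines and pays a norm of the resulting load vector. Vanishing regret against the best static allocation is known to be possible when each machine's load is a sum over time. We remove this assumption and let the load be any monotone sublinear function of the shares that the machine has received, with each round contributing at most one unit. This covers several resources per machine, peak loads, and state with unbounded memory. Regret need no longer vanish, but for the makespan we give a deterministic algorithm whose cost is at most $2\,\mathrm{OPT}+2$, where OPT is the cost of the best static allocation. We then determine the optimal ratio to OPT for every monotone norm, up to universal constants. It is $\Theta(\log(N+1))$, where $N$ is the largest number of disjoint groups of machines that, for some choice of speeds, can each do all the work at twice the optimal cost or less. With $R$ resources per machine it is $\Theta(\min\{R,\log(N+1)\})$. Finally, if the loads are only monotone and subadditive, and the static allocation must carry $1+\varepsilon$ units of work for a fixed $\varepsilon\in(0,1]$, the optimal deterministic ratio for the makespan is $\Theta(\log^*k)$.

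## 1 Introduction

Even-Dar, Kleinberg, Mannor and Mansour [8] identified two obstacles to using regret minimization in scheduling: the standard model has no state, and its objective is additive. They let the cost be a norm of the vector of machine loads, and showed that regret against the best static allocation still vanishes. Additivity survives inside each machine, however. A machine that receives the shares $a_1,\dots,a_T$ has load $\sum_t a_t\ell_t$.

Many loads do not have this form. A server with a processor, a disk and a network link is as loaded as its busiest resource. When jobs hold memory for a while and then leave, what matters is the peak. Heat builds up and dissipates. In each case the harm done by a share depends on what the machine received before, possibly long before. We ask how well one can compete with the best static allocation without any model of this dependence.

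We assume that the load of a machine is a monotone sublinear function of its own sequence of shares. The functions differ between machines and are chosen by an adversary. The algorithm acts first and then sees one number per machine. Two machines with two resources each already rule out vanishing regret, so we study the smallest *ratio* $\rho$ for which a cost of $\rho\cdot\mathrm{OPT}+o(T)$ can be guaranteed.

Our results are as follows.

- **Makespan.** A deterministic water-filling algorithm has makespan at most $2\,\mathrm{OPT}+2$ (Theorem 4.3). It needs no horizon, and the bound does not depend on the number of machines, the number of resources, or the length of the memory. The algorithm observes the load that each machine would have had with all the work. If it observes only the loads that it actually creates, the ratio is at most 16.

- **Every monotone norm.** We associate with a monotone norm $C$ an integer $N(C)$, its *redundancy*, and prove that the optimal ratio is $\Theta(\log(N(C)+1))$. With $R$ resources per machine it is $\Theta(\min\{R,\log(N(C)+1)\})$ (Theorem 2.5). The upper bounds are deterministic, and the lower bounds hold for randomized algorithms. With unrestricted sublinear loads, the ratio for the $d$-norm is $\Theta(\min\{d/(d-1),\log k\})$. Thus the makespan is the easiest $d$-norm and the sum is the hardest, up to constants, which reverses the order familiar from competitive load balancing.

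- **Loads without homogeneity.** Overload counts, set-up charges and queue backlogs are subadditive over time but need not be sublinear. For subadditive loads no deterministic algorithm has a finite makespan ratio. If the static allocation must carry $1+\varepsilon$ units of work, with $\varepsilon\in(0,1]$ fixed, the optimal deterministic ratio is $\Theta(\log^*k)$ (Theorems 4.5 and 5.3).

We do not determine the exact constant for the makespan with sublinear loads. In the worst case over $k$ it lies between $9/8$ and $2$. We also make no running-time claim for general norms.

**Related Work:** The regret bounds of [8] were improved and extended in [16, 14, 13], always for additive loads. Since our benchmark evaluates a static allocation on the state that it would itself have produced, it is a policy-regret benchmark in the sense of [1].

The closest work is that of Kesselheim and Singla [12]. Their actions have cost vectors in $[0,1]^D$, and they prove a tight ratio of $\Theta(\min\{p,\log D\})$ against the best static distribution under the $p$-norm. For the makespan of $k$ machines with $R$ resources each, this gives $O(\log(kR))$. Adding up the resources and applying [8] gives $R$. We know of no better previous bound. Our ratio of 2 is consistent with the lower bound of [12] because each resource belongs to a single machine. Kesselheim, Molinaro and Singla [11] obtain polylogarithmic ratios for symmetric norms and certain compositions of them.

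An outer norm of per-machine inner norms is the objective of the offline scheduling problem of Deng, Li and Rabani [7]. Kesselheim, Molinaro, Patton and Singla [10] study it online. For symmetric inner norms and an outer $p$-norm they obtain ratio $O(\log k\log T)$. Their jobs are indivisible and are seen before assignment, and their benchmark is unrestricted, so their results and ours are incomparable. Other responses to unattainable vector benchmarks appear in [3, 15].

Several of our tools have known sources. The makespan analysis rests on Riesz's rising sun inequality [17]. For general norms we hold a regularized optimum fixed until it degrades, a device from decremental matching [9, 6]. The prior in our regularizer is in the spirit of Pisier's factorization theorem [18]. The lower bound for norms adapts the random halving adversary of Azar, Naor and Rom [4], and a logarithmic ratio for the sum is familiar from combining online algorithms [2]. Doubling a guess of the optimum is standard [5].

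## 2 Model and Preliminaries

Let $K=\{1,\dots,k\}$ be the set of machines, with $k\ge2$. In round $t=1,\dots,T$ an algorithm $A$ selects a distribution $\alpha_t\in\Delta(K)$. Products $x\odot y$, quotients and inequalities of vectors are coordinatewise. We write $x_I$ for the vector that agrees with $x$ on $I$ and is zero elsewhere, $\mathbf 1$ for the all-ones vector, and $e_j$ for a standard basis vector.

**Definition 2.1.** *A load function $F:\mathbb R_+^T\to\mathbb R_+$ is* subadditive *if it is nondecreasing, $F(0)=0$, $F(e_t)\le1$ for all $t$, and*

$$F(a_{[1,t]})\le F(a_{[1,s]})+F(a_{(s,t]})\qquad\text{for all } a \text{ and } s<t.$$

*It is* sublinear *if, in addition, $F(a+b)\le F(a)+F(b)$ and $F(\lambda a)=\lambda F(a)$ for all $a,b$ and all $\lambda\ge0$.*

The following are sublinear when all coefficients lie in $[0,1]$:

- the *$R$-resource load* $\max_{j\le R}\sum_t a_t\ell_t(j)$, which for $R=1$ is the load of [8];
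- the peak total size of the active jobs, when job $t$ has size $a_t\ell_t$ and an arbitrary departure time;
- the peak of the state $z_t=\lambda_tz_{t-1}+a_t\ell_t$, with $z_0=0$.

The number of rounds in which $a_t$ exceeds a capacity $c_t\ge0$ is subadditive. So is the peak of the backlog $z_t=\max\{0,z_{t-1}+a_t\ell_t-c_t\}$.

The adversary fixes a load function $F_i$ for each machine. The algorithm's load and the *standalone load* of machine $i$ after round $t$ are

$$L^A_t(i)=F_i(\alpha_1(i),\dots,\alpha_t(i),0,\dots,0),\qquad L_t(i)=F_i(\mathbf 1_{[1,t]}).$$

Loads are cumulative rather than averaged. We consider three kinds of feedback after round $t$. With *own-load feedback* the algorithm sees $L_t^A$. With *standalone feedback* it sees $L_t$. With *full information* it sees each $F_i$ on all sequences supported on $[1,t]$, and for $R$-resource loads it also sees the coefficients of round $t$.

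The global cost $C$ is a known monotone norm on $\mathbb R^k$, scaled so that $C(e_i)\le1$ for all $i$. The makespan is $C_\infty(x)=\max_i|x(i)|$. Except in Sections 4.2 and 5.2, all loads are sublinear. A static allocation $\alpha$ then has load vector $\alpha\odot L_T$, so the benchmark has the same form as in [8]:

$$\mathrm{OPT}=C^*(L_T),\qquad C^*(L)=\min_{\alpha\in\Delta(K)}C(\alpha\odot L).$$

A ratio $\rho$ is *attainable* for a class of loads if some full-information algorithm, possibly randomized, guarantees

$$\mathbb E\,C(L^A_T)\le\rho\,C^*(L_T)+o(T)$$

uniformly over the class. We denote the infimum of the attainable ratios by $\rho(C)$ for sublinear loads and by $\rho_R(C)$ for $R$-resource loads.

Let $U=\{u\ge0:C(u)\le1\}$. For $v\ge0$ let $\|v\|_*=\max_{u\in U}\langle u,v\rangle$ be the dual norm. Lemmas 2.2 and 2.4 are proved in Appendix A.

**Lemma 2.2.** *For $L>0$ we have $C^*(L)=1/\|1/L\|_*$. On $\mathbb R_+^k$ the function $C^*$ is nondecreasing, homogeneous, concave and Lipschitz, and $C^*(L+\mathbf 1)\le C^*(L)+1$.*

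If $v=1/L$ is read as a vector of speeds, a group $S$ of machines can therefore do all the work at cost $1/\|v_S\|_*$.

**Definition 2.3.** *The* redundancy *$N(C)$ is the largest $m$ for which there are a nonzero $v\ge0$ and disjoint sets $S_1,\dots,S_m\subseteq K$ with $\|v_{S_j}\|_*\ge\frac12\|v\|_*$ for every $j$.*

Clearly $1\le N(C)\le k$.

**Lemma 2.4.** *The $d$-norm, $1\le d\le\infty$, has redundancy $\min\{k,\lfloor2^q\rfloor\}$, where $1/d+1/q=1$. The sum of the $h$ largest loads has redundancy $\min\{k,2h\}$.*

Our main theorem says that this one number determines the optimal ratio up to a constant.

**Theorem 2.5.** *Let $C$ be a monotone norm, let $\nu=\log_2(N(C)+1)$, and let $R\ge1$. Then*

$$\frac{\nu}{12}\le\rho(C)\le3840\,\nu,\qquad\frac{\min\{R,\nu\}}{12}\le\rho_R(C)\le\min\{R,\,3840\,\nu\}.$$

*For sublinear loads, a deterministic algorithm with own-load feedback and no knowledge of $T$ has cost $O(\nu)\,(C^*(L_T)+1)$.*

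It follows from Theorem 3.8, Proposition 3.9 and Theorem 5.1. We have not optimized the constants.

## 3 Low ratio based on a staircase game

We first replace the unknown load functions by a geometric game, and then solve that game for a general norm.

### 3.1 The staircase game

In round $t$ of the *staircase game* the adversary announces a vector of widths $M_t$, subject to $0<M_1\le M_2\le\cdots$. The player sees $M_t$ and selects $\alpha_t\in\Delta(K)$. Machine $i$ is charged

$$Y_T(i)=\text{area of }\bigcup_{t\le T}\,[0,M_t(i)]\times[0,\alpha_t(i)].$$

A strategy is *$\rho$-competitive* if $C(Y_T)\le\rho\,C^*(M_T)$ for every $T$ and every sequence of widths.

**Lemma 3.1.** *If the loads are sublinear and $M_t\ge L_t$ for all $t$, then $L^A_T\le Y_T$.*

*Proof.* Fix $i$, and let $h_t=\max_{t\le s\le T}\alpha_s(i)$ and $h_{T+1}=0$. The sequence of shares of machine $i$ is dominated by $\sum_t(h_t-h_{t+1})\mathbf 1_{[1,t]}$. Hence

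$$L_T^A(i)\le\sum_t(h_t-h_{t+1})L_t(i)\le\sum_t(h_t-h_{t+1})M_t(i).$$

The last sum is $Y_T(i)$, computed in horizontal strips. □

The player of the game sees the widths in advance, whereas the learner does not. The next lemma shows that this costs little.

**Lemma 3.2.** *For sublinear loads, a $\rho$-competitive strategy yields deterministic algorithms with*

1. *$C(L^A_T)\le\rho\,C^*(L_T)+\rho$ under standalone feedback;*
2. *$C(L^A_T)\le8\rho\,C^*(L_T)+4\rho$ under own-load feedback.*

*Proof.* For the first part, give the strategy the widths $M_t=L_{t-1}+\mathbf 1$. Then $L_t\le M_t\le L_T+\mathbf 1$, and Lemmas 3.1 and 2.2 apply.

For the second part, start every width at 1. An *epoch* of machine $i$ is a maximal run of rounds in which its width is constant. Suppose that the current epoch began in round $s+1$ with width $m$. After round $t$, let $h=\max_{s<\tau\le t}\alpha_\tau(i)$, and double the width if

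$$L^A_t(i)-L^A_s(i)>mh.$$

By sublinearity the left side is at most $hL_T(i)$, so a doubling certifies that $L_T(i)>m$. Therefore $M_T\le2L_T+\mathbf 1$.

Let $h_j$ be the largest share in the epoch of width $2^j$. Before the last round of that epoch the load has grown by at most $2^jh_j$, and the last round adds at most $h_j$. So $L^A_T(i)\le\sum_j2^{j+1}h_j$. The rectangles $(2^{j-1},2^j]\times[0,h_j]$ are disjoint and lie in the staircase of machine $i$. It follows that $L^A_T\le4Y_T$, and hence $C(L^A_T)\le4\rho\,C^*(2L_T+\mathbf 1)$. Lemma 2.2 completes the proof. □

Our basic tool keeps the areas below a prescribed profile. We prove it in Section 4.1.

**Theorem 3.3.** *For each nonzero $u\ge0$ there is a strategy $\mathrm{FILL}(u)$ that guarantees, for every $T$,*

$$Y_T\le\frac{2u}{\langle u,1/M_T\rangle}.$$

### 3.2 Application to general norms

For the makespan, the profile $u=\mathbf 1$ is optimal for all widths. For other norms the best profile changes as the widths grow, and each restart of FILL may cost a constant times the optimum. We need profiles that rarely have to be replaced. We obtain them by regularizing towards a distribution that gives weight to every useful group of machines.

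For $v>0$ and $B\subseteq K$, write $\varphi_v(B)=\|v_B\|_*/\|v\|_*$. For a vector $\mu$, write $\mu(B)=\sum_{i\in B}\mu(i)$.

**Definition 3.4.** *A distribution $\pi\in\Delta(K)$ is a* $\delta$-prior *for $v$ if $\pi(B)\ge\delta$ whenever $\varphi_v(B)\ge1/4$.*

The uniform distribution is a $1/k$-prior. For the $d$-norm with $d>1$, the distribution proportional to $v(i)^q$ is a $4^{-q}$-prior. In general we have the following, proved in Appendix B.

**Lemma 3.5.** *Every $v>0$ has a $\delta$-prior with $\delta=\frac18(N(C)+1)^{-3}$.*

Fix any $\delta\le1/32$ such that every $v>0$ has a $\delta$-prior, and put $\theta=1/\log_2(1/\delta)\le1/5$. The strategy divides time into phases, and phases into stages.

A *phase* that begins in round $t_0$ lasts as long as $C^*(M_t)\le2C^*(M_{t_0})$. For this phase let $v=1/M_{t_0}$, let $\pi$ be a $\delta$-prior for $v$, and define

$$P=\Big\{\frac{u\odot v}{\|v\|_*}:u\in U\Big\},\qquad r_t=\frac{M_{t_0}}{M_t}\in(0,1]^k.$$

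The set $P$ is convex and compact, and $\max_{\mu\in P}\mu(B)=\varphi_v(B)\le1$. The vectors $r_t$ are nonincreasing in $t$. By Lemma 2.2, throughout the phase

$$\max_{\mu\in P}\langle\mu,r_t\rangle=\frac{C^*(M_{t_0})}{C^*(M_t)}\ge\frac12.\tag{1}$$

The regularized objective and its maximum are

$$H(\mu,r)=\sum_ir(i)\,\mu(i)^{1-\theta}\pi(i)^\theta,\qquad G(r)=\max_{\mu\in P}H(\mu,r).$$

> **A stage of the GLOBAL strategy, beginning in round $s$:**
>
> 1. Choose $u\in U$ such that $\mu=u\odot v/\|v\|_*$ maximizes $H(\cdot,r_s)$ over $P$.
> 2. Run a fresh copy of $\mathrm{FILL}(u)$ for as long as the phase lasts and $H(\mu,r_t)\ge G(r_s)/2$.
> 3. The first round in which either condition fails begins a new stage, in a new phase if the old one has ended.

Figure 1: Strategy GLOBAL for a general norm.

**Lemma 3.6.** *Throughout a phase, $1/8\le G(r_t)\le1$.*

*Proof.* Hölder's inequality gives, for $\mu\in P$,

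$$H(\mu,r_t)\le\langle\mu,r_t\rangle^{1-\theta}\langle\pi,r_t\rangle^\theta\le\langle\mu,r_t\rangle^{1-\theta}\le1.\tag{2}$$

For the lower bound, take $\mu$ attaining the maximum in (1), and let $B=\{i:\pi(i)<\delta\mu(i)\}$. Then $\pi(B)<\delta$, so $\mu(B)\le\varphi_v(B)<1/4$. Since $\delta^\theta=1/2$,

$$H(\mu,r_t)\ge\delta^\theta\sum_{i\notin B}r_t(i)\mu(i)\ge\frac12\Big(\frac12-\frac14\Big)=\frac18.\qquad\square$$

The regularization ensures that the adversary cannot damage the current maximizer without also lowering the maximum.

**Lemma 3.7.** *If $\mu$ maximizes $H(\cdot,r)$ over $P$ and $0\le r'\le r$, then $G(r')\le G(r)-\theta H(\mu,r-r')$.*

*Proof.* Let $\mu'$ maximize $H(\cdot,r')$, and let $\mu_\lambda=(1-\lambda)\mu+\lambda\mu'$ for $\lambda\in(0,1)$. The function $H$ is linear in its second argument. In its first argument it is concave, nondecreasing and homogeneous of degree $1-\theta$. Therefore

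$$\begin{aligned}G(r)&\ge H(\mu_\lambda,r')+H(\mu_\lambda,r-r')\\&\ge(1-\lambda)H(\mu,r')+\lambda G(r')+(1-\lambda)^{1-\theta}H(\mu,r-r').\end{aligned}$$

Substitute $G(r)=H(\mu,r')+H(\mu,r-r')$, rearrange, divide by $\lambda$, and let $\lambda\to0$. This gives $G(r')\le H(\mu,r')+(1-\theta)H(\mu,r-r')$, which is the claim. □

**Theorem 3.8.** *GLOBAL is $640\log_2(1/\delta)$-competitive. In particular, both conclusions of Lemma 3.2 hold with $\rho=3840\log_2(N(C)+1)$.*

*Proof.* Consider one stage, and let $t$ be its last round. By Lemma 3.6, $H(\mu,r_t)\ge1/16$. By (2) and $\theta\le1/5$, we get $\langle\mu,r_t\rangle\ge16^{-5/4}=1/32$. Hence

$$\langle u,1/M_t\rangle=\|v\|_*\langle\mu,r_t\rangle\ge\frac1{32\,C^*(M_{t_0})}.$$

By Theorem 3.3, the vector of areas covered by the rectangles of this stage has cost at most $64\,C^*(M_{t_0})$.

Now let $s$ and $s'$ begin consecutive stages of the same phase. Then $H(\mu,r_s-r_{s'})>G(r_s)/2$, so Lemma 3.7 gives $G(r_{s'})\le(1-\theta/2)G(r_s)$. By Lemma 3.6, a phase has at most $1+(2\ln8)/\theta\le5/\theta$ stages.

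The area of a union is at most the sum of the areas, so the phase contributes at most $(320/\theta)\,C^*(M_{t_0})$ to $C(Y_T)$. The values $C^*(M_{t_0})$ more than double from one phase to the next, so they sum to at most $2C^*(M_T)$. This proves the first claim.

For the second claim, take $\delta$ from Lemma 3.5. Then $\delta\le1/64$ and $\log_2(1/\delta)\le6\log_2(N(C)+1)$. □

When there are few resources it is better to add them up.

**Proposition 3.9.** $\rho_R(C)\le R$.

*Proof.* We use the approachability theorem of [8]: for additive losses in $[0,1]^k$, if $C$ is convex, $C^*$ is concave and both are Lipschitz, then a deterministic algorithm has cumulative regret $O(\sqrt T)$. Lemma 2.2 supplies these hypotheses. Run that algorithm on the losses $\bar\ell_t(i)=\frac1R\sum_j\ell_t(i,j)$, where $\ell_t(i,j)$ is the coefficient of resource $j$ on machine $i$. We have $L_T^A\le R\sum_t\alpha_t\odot\bar\ell_t$ and $\sum_t\bar\ell_t\le L_T$. So $C(L^A_T)\le R\,C^*(L_T)+O(R\sqrt T)$. □

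## 4 Algorithms for Makespan

We first prove Theorem 3.3, which gives ratio 2 for sublinear loads. We then treat loads that are only subadditive.

### 4.1 Sublinear loads

Give every machine the same budget of area. Each machine spends its budget on making its staircase as high as possible at its current width. Raise the budget until these heights sum to one. When a width grows, that machine's height falls to zero, and it recovers as the budget rises. The analysis shows that a machine with a small final width cannot be low for long.

> **The FILL strategy:**
>
> Set $s_0=0$ and $M_0=0$. In round $t$ define, for $\sigma\ge s_{t-1}$,
>
> $$g_{t,i}(\sigma)=\min_{\substack{0\le\tau<t\\M_\tau(i)<M_t(i)}}\frac{\sigma-s_\tau}{M_t(i)-M_\tau(i)}.$$
>
> Let $s_t\ge s_{t-1}$ solve $\sum_ig_{t,i}(s_t)=1$, and play $\alpha_t(i)=g_{t,i}(s_t)$.

Figure 2: Strategy FILL for the makespan.

The strategy is well defined. The index $\tau=0$ is always eligible, and $g_{t,i}$ is nonnegative, continuous, strictly increasing and unbounded. Moreover, $g_{t,i}(s_{t-1})$ equals 0 if $M_t(i)>M_{t-1}(i)$, and equals $\alpha_{t-1}(i)$ otherwise. So $\sum_ig_{t,i}(s_{t-1})\le1$. The equation for $s_t$ is piecewise linear with at most $kt$ pieces, and can be solved with polynomially many arithmetic operations.

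**Lemma 4.1.** *$Y_T(i)\le s_T$ for every $i$.*

*Proof.* By construction, $\alpha_t(i)(M_t(i)-M_\tau(i))\le s_t-s_\tau$ for all $\tau<t$. Let $t_1<\dots<t_n=T$ be the rounds in which the share of machine $i$ is at least as large as all its later shares, and let $t_0=0$. Computing the area in vertical strips,

$$Y_T(i)=\sum_{j=1}^n\alpha_{t_j}(i)\big(M_{t_j}(i)-M_{t_{j-1}}(i)\big)\le\sum_{j=1}^n(s_{t_j}-s_{t_{j-1}})=s_T.\qquad\square$$

**Lemma 4.2.** *$s_T\le2\big/\sum_i(1/M_T(i))$.*

*Proof.* Define $g_i$ on $(0,s_T]$ by $g_i(\sigma)=g_{t,i}(\sigma)$ for $\sigma\in(s_{t-1},s_t]$. Then $\sum_ig_i(\sigma)\le1$ for all $\sigma$. We claim that for every $y>0$,

$$\big|\{\sigma:g_i(\sigma)<y\}\big|\le yM_T(i),\tag{3}$$

where $|\cdot|$ is Lebesgue measure. This is the rising sun inequality [17], and we include a proof.

Imagine a server that works at unit speed whenever it has work. For each $t$, let $y(M_t(i)-M_{t-1}(i))$ units of work arrive at time $s_{t-1}$. Suppose that $g_i(\sigma)<y$, where $\sigma\in(s_{t-1},s_t]$. Then some $\tau<t$ satisfies $y(M_t(i)-M_\tau(i))>\sigma-s_\tau$. More than $\sigma-s_\tau$ units of work thus arrive during $[s_\tau,\sigma)$, so the server is busy at time $\sigma$. Its total busy time is $yM_T(i)$, which proves (3).

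Integrating over $y$,

$$\int_0^{s_T}g_i(\sigma)\,d\sigma\ge\int_0^{s_T/M_T(i)}\big(s_T-yM_T(i)\big)\,dy=\frac{s_T^2}{2M_T(i)}.$$

The left sides sum over $i$ to at most $s_T$, and the lemma follows. □

*Proof of Theorem 3.3.* Run FILL on the machines with $u(i)>0$, using the widths $M_t(i)/u(i)$, and give nothing to the other machines. Restoring the original widths multiplies the area of machine $i$ by $u(i)$. Now apply Lemmas 4.1 and 4.2. □

Since $C^*_\infty(M)=1/\sum_i(1/M(i))$, FILL is 2-competitive for the makespan. Lemma 3.2 gives the following.

**Theorem 4.3.** *For sublinear loads, a deterministic algorithm with standalone feedback guarantees*

$$C_\infty(L^A_t)\le2\,C^*_\infty(L_t)+2\qquad\text{for every } t.$$

*With own-load feedback, a deterministic algorithm guarantees $16\,C^*_\infty(L_t)+8$.*

The theorem also gives a dimension-free bound for sparse instances of the model of [12].

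**Corollary 4.4.** *Suppose that action $i$ has cost vector $c_t(i)\in[0,1]^D$ in round $t$, and that all these vectors are revealed after the round. Suppose also that, over the whole sequence, each coordinate is charged by at most $\kappa$ actions. Then a deterministic algorithm guarantees*

$$\Big\|\sum_{t,i}\alpha_t(i)c_t(i)\Big\|_\infty\le2\kappa\min_{\alpha\in\Delta(K)}\Big\|\sum_{t,i}\alpha(i)c_t(i)\Big\|_\infty+2\kappa.$$

*Proof.* Apply Theorem 4.3 to $F_i(a)=\|\sum_ta_tc_t(i)\|_\infty$. The left side is at most $\kappa\,C_\infty(L_T^A)$, and the minimum is at least $C_\infty^*(L_T)$. □

### 4.2 Subadditive loads

Without homogeneity, a share slightly above the optimal one can be far more expensive. We therefore compare with static allocations that carry a little more work:

$$\mathrm{OPT}_\varepsilon=\inf\Big\{\max_iF_i\big(a(i)\mathbf 1\big):a\in\mathbb R_+^k,\ \sum_ia(i)=1+\varepsilon\Big\}.$$

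For sublinear loads this is just $(1+\varepsilon)C_\infty^*(L_T)$. Section 5.2 shows that deterministic algorithms need $\varepsilon>0$. As usual, $\log^*x$ is the number of applications of $\log_2$ that bring $x$ to at most 1.

The algorithm keeps a guess $B$ of the optimum, and an upper estimate $b(i)$ of the share that machine $i$ can sustain at load $B$.

> **The PASS algorithm:**
>
> Start with $B=1$ and $b(i)=1+\varepsilon$ for all $i$. Repeat the following pass.
>
> 1. Make every machine active.
> 2. While $w=\sum_{i\text{ active}}b(i)$ exceeds 1, play a round in which each active machine receives $b(i)/w$. After the round, deactivate every active machine whose load has grown by more than $B$ during this pass, and set its $b(i)$ to the share it has just received.
> 3. If $\sum_ib(i)<1+\varepsilon$, double $B$ and reset every $b(i)$ to $1+\varepsilon$.

Figure 3: Algorithm PASS for subadditive loads.

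**Theorem 4.5.** *For subadditive loads and $\varepsilon\in(0,1]$, PASS uses only own-load feedback and guarantees*

$$C_\infty(L_T^A)\le\Big(\log^*k+\frac{11}\varepsilon\Big)\big(8\,\mathrm{OPT}_\varepsilon+4\big).$$

*Proof.* Every pass starts with $w\ge1+\varepsilon$, so it contains at least one round. It raises each load by at most $B+1$.

We first show that a guess $B>\mathrm{OPT}_\varepsilon$ is never doubled. Choose $a$ with $\sum_ia(i)=1+\varepsilon$ and $F_i(a(i)\mathbf 1)\le B$ for all $i$. When this guess is introduced, $b\ge a$. Within a pass, the share of an active machine never decreases. So if machine $i$ is deactivated at share $h$, its load has grown during the pass by at most $F_i(h\mathbf 1)$. Then $F_i(h\mathbf 1)>B$, which forces $h>a(i)$. Thus $b\ge a$ is preserved, and step 3 never doubles $B$. The last guess is therefore at most $\max\{1,2\,\mathrm{OPT}_\varepsilon\}$.

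Next we count the passes made with one guess. Let $W$ and $W'$ be the values of $\sum_ib(i)$ before and after step 2 of a completed pass, and let $f(x)=\min\{1,1/x\}$. If a round lowers the active weight from $w>1$ to $w'$, the new estimates of the deactivated machines sum to

$$\frac{w-w'}w\le\int_{w'}^wf(x)\,dx.$$

The machines still active at the end have total weight $w_{\rm end}\le1$, which equals $\int_0^{w_{\rm end}}f$. Adding up,

$$W'\le\int_0^Wf(x)\,dx=1+\ln W.$$

Initially $W\le2k$, and $1+\ln W\le\log_2W$ for $W\ge10$. So $W<10$ after at most $\log^*k+1$ passes, and $W<2$ after three more. For $y\in(0,1]$ we have $\ln(1+y)\le y-y^2/6$. Hence each further pass that leaves $W>1$ raises $1/(W-1)$ by at least $1/6$, and $\lceil6/\varepsilon\rceil$ further passes bring $W$ below $1+\varepsilon$. A guess is thus used for at most $\log^*k+11/\varepsilon$ passes.

Finally, the sum of $B+1$ over all guesses is at most four times the last guess. □

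## 5 Lower Bounds

The bounds in this section hold with full information, even if the information about round $t$ is given to the algorithm before it selects $\alpha_t$.

### 5.1 Lower bounds for sublinear loads

**Theorem 5.1.** *For every monotone norm $C$ and every $R\ge1$,*

$$\rho(C)\ge\rho_R(C)\ge\tfrac1{12}\min\{R,\log_2(N(C)+1)\}.$$

*Proof.* The first inequality holds because $R$-resource loads are sublinear. Let $n=\min\{R,1+\lfloor\log_2N(C)\rfloor\}$, which is at least the minimum in the statement.

Take $v$ and $2^{n-1}$ of the groups from Definition 2.3. After adding a small positive constant to $v$, we have $v>0$ and $\|v_S\|_*\ge\|v\|_*/3$ for each group $S$. Scale $v$ so that $v(i)\ge n$ for all $i$.

The instance has $n$ blocks of $\tau=\lfloor T/n\rfloor$ rounds, followed by rounds with zero coefficients. In block 1 the machines of all the chosen groups are *alive*, and any others are dead. After each block but the last, a uniformly random half of the living groups die. In block $j$ only resource $j$ is charged. Its coefficient on machine $i$ is $1/v(i)$ if $i$ is alive and $n/v(i)$ otherwise.

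One group $S$ is alive throughout, and its machines have $L_T(i)=\tau/v(i)$. By Lemma 2.2,

$$C^*(L_T)\le\frac\tau{\|v_S\|_*}\le\frac{3\tau}{\|v\|_*}.$$

Let $x_j(i)$ be the average share of machine $i$ in block $j$, with $x_0(i)=0$. Let $J(i)$ be the last block in which $i$ is alive, or 0 if there is none. Then

$$\frac{v(i)L_T^A(i)}\tau\ge\max\Big\{x_{J(i)}(i),\ \sum_{j>J(i)}x_j(i)\Big\}\ge\frac12\sum_{j\ge J(i)}x_j(i).$$

Here the first inequality uses that $n$ times the largest of at most $n$ terms is at least their sum.

Condition on the instance and the algorithm's choices up to the end of block $j\ge1$. Every machine then has $J(i)\le j$ with probability at least $1/2$, and $\sum_ix_j(i)=1$. Summing over $i$ and $j$ gives $\mathbb E\langle v,L_T^A\rangle\ge n\tau/4$. Therefore

$$\mathbb E\,C(L_T^A)\ge\frac{n\tau}{4\|v\|_*}.$$

Since $\tau$ grows linearly in $T$, no ratio below $n/12$ is attainable. □

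For the makespan this bound is below 1, but a direct argument rules out vanishing regret.

**Proposition 5.2.** *For two machines, $\rho_2(C_\infty)\ge9/8$.*

*Proof.* Let $T=2\tau$. For $\tau$ rounds, both machines have coefficient 1 on resource 1. In the next $\tau$ rounds, a uniformly random machine stays on resource 1, while the other has coefficient 1 on resource 2 only. The standalone loads are $2\tau$ and $\tau$, so the optimum is $2\tau/3$.

Let $p$ and $z$ be the average shares of the selected machine in the two halves. The makespan is at least $\tau\max\{p+z,1-z\}\ge\tau(1+p)/2$. Since $\mathbb Ep=1/2$, its expectation is at least $3\tau/4$. □

### 5.2 Lower bound for subadditive loads

We now show that the iterated logarithm in Theorem 4.5 is necessary.

**Theorem 5.3.** *Let $\varepsilon\in(0,1]$, and suppose that $n=\lfloor(\log^*k)/3\rfloor-1$ is positive. For every deterministic algorithm and every $T\ge nk^2$, there are subadditive loads with*

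$$\mathrm{OPT}_\varepsilon\le B\quad\text{and}\quad C_\infty(L_T^A)\ge nB,\qquad\text{where }B=\lfloor T/(nk^2)\rfloor.$$

*Hence no deterministic algorithm guarantees $\rho\,\mathrm{OPT}_\varepsilon+o(T)$ with $\rho<n$.*

*Proof.* **The adversary.** Each machine has a *level*, initially 0, and a *limit* $b(i)$, initially 1. Time is divided into stages of $kB$ rounds. At the start of a stage, let $W_j$ be the total limit of the machines at level $j$. Give each machine $i$ at level $j$ the threshold

$$\frac{b(i)}{n(W_j+1)}.$$

As long as all levels are below $n$, the thresholds sum to less than 1. So in every round some share exceeds its threshold, and some machine exceeds its threshold in at least $B$ rounds of the stage. At the end of the stage the adversary *hits* one such machine: its level rises by one, and its limit drops to its threshold.

The adversary stops when a machine reaches level $n$ or the total limit falls below 3. This takes at most $nk$ stages. The remaining rounds, if any, form a final stage. A hit lowers the total limit by less than 1, so the final limits sum to at least 2.

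**The load functions.** For each stage, including the possibly empty final one, machine $i$ offers a *contract* at price $B$. The contract covers every round $t$, up to the end of that stage, in which $a_t$ is at most the limit of machine $i$ during that stage. Any single round can also be covered at price 1. Let $F_i(a)$ be the least price of covering all rounds with $a_t>0$.

This function is nondecreasing, $F_i(0)=0$, and $F_i(e_t)\le1$. Covers of two blocks of rounds can be united, so $F_i$ is subadditive. Limits never increase, so on the rounds played so far the current contract covers everything that a later one would. The information given to the algorithm therefore does not depend on future hits. Since the algorithm is deterministic, the instance can be fixed in advance.

A static share that is at most the final limit is covered by the final contract alone. Hence $\mathrm{OPT}_\varepsilon\le B$.

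If a machine is hit after some stage, its share exceeded its new limit in at least $B$ rounds of that stage. Earlier contracts end before these rounds, and later contracts have limits that are too small. Covering these rounds requires either this stage's contract or at least $B$ single payments. So a machine at level $n$ has load at least $nB$.

**Some machine reaches level $n$.** Suppose not, so that the final total limit is below 3. Let $I_j$ be the sum of the limits with which machines enter level $j$ over the whole process. Then $I_0=k$ and $I_n=0$.

Fix $j<n$. Let $b_1,b_2,\dots$ be the limits, just before the hit, of the machines hit at level $j$, in order. Let $O_l=b_1+\dots+b_l$. Just before the $l$th of these hits, $W_j\le I_j-O_{l-1}$. Since $b_l\le1$,

$$nI_{j+1}\ge\sum_l\frac{b_l}{I_j-O_{l-1}+1}\ge\sum_l\int_{O_{l-1}}^{O_l}\frac{dx}{I_j-x+2}\ge\ln\frac{I_j+2}5.$$

The last step uses that less than 3 units of limit remain at level $j$. Thus $I_j\le5e^{nI_{j+1}}$.

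Put $z_j=\max\{I_j,n,6\}$. We have $ze^{z^2}\le2^{2^z}$ for $z\ge6$, so $z_j\le2^{2^{z_{j+1}}}$. It follows that

$$\log^*k\le2n+\log^*\max\{n,6\}\le3n+2,$$

which contradicts the choice of $n$. □

**Remark:** For $\varepsilon=0$ no deterministic algorithm has a finite ratio, even with two machines. Use the same contracts with the thresholds $b(i)-\frac23\sigma$, where $\sigma=b(1)+b(2)-1$. These thresholds are positive and sum to less than 1, and a hit replaces $\sigma$ by $\sigma/3>0$. For any $n$, after $2n$ stages some machine has load at least $nB$, while $\mathrm{OPT}_0\le B$.

## 6 Open Problems

The exact makespan ratio for sublinear loads remains open. By Theorem 4.3 and Proposition 5.2, its supremum over $k$ lies in $[9/8,2]$. FILL spends its whole budget at once, and a strategy that keeps a reserve may do better.

GLOBAL solves one concave maximization per stage, but it also needs a prior. We have explicit priors that are optimal up to constants for the $d$-norms, and the uniform prior gives ratio $O(\log k)$ for every norm. The prior of Lemma 3.5 comes from an exponentially large linear program. We do not know whether the ratio of Theorem 2.5 can be reached with polynomially many queries to the norm per round.

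Finally, Theorem 5.3 concerns deterministic algorithms. It would be interesting to know whether randomization removes the iterated logarithm against an oblivious adversary.

## A Properties of Norms

*Proof of Lemma 2.2.* For $L>0$, the vectors $\alpha\odot L$ with $\alpha\in\Delta(K)$ are exactly the $x\ge0$ with $\langle x,1/L\rangle=1$. The least value of $C$ on this set is $1/\|1/L\|_*$. Equivalently,

$$C^*(L)=\min_{u\in U\setminus\{0\}}\Big(\sum_i\frac{u(i)}{L(i)}\Big)^{-1}.$$

By the Cauchy–Schwarz inequality, the expression being minimized equals $\min_p\sum_ip(i)^2L(i)/u(i)$, where $p$ ranges over the distributions on the support of $u$. So $C^*$ is an infimum of linear functions, and is concave for $L>0$. This concavity also appears in [16].

Each function $L\mapsto C(\alpha\odot L)$ is nondecreasing and homogeneous. It is also 1-Lipschitz in the maximum norm, because $C(\alpha)\le1$. These properties pass to the minimum $C^*$. They give $C^*(L+\mathbf 1)\le C^*(L)+1$, and concavity extends to all $L\ge0$ by continuity. □

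*Proof of Lemma 2.4.* The dual of the $d$-norm is the $q$-norm. For $q<\infty$, disjoint sets satisfy $\sum_j\|v_{S_j}\|_q^q\le\|v\|_q^q$, so $N(C)\le2^q$. For $q=\infty$ the only bound needed is $N(C)\le k$.

The dual of the sum of the $h$ largest loads is $\max\{\|v\|_\infty,\|v\|_1/h\}$. Each set in Definition 2.3 therefore has $\|v_{S_j}\|_1\ge\|v_{S_j}\|_*\ge\|v\|_1/(2h)$, so $N(C)\le2h$.

In both cases, let $m$ be the claimed value. The indicator vector of $m$ machines has dual norm at most 2, and each of its coordinates alone has dual norm 1. So the $m$ singletons attain the bound. □

## B Proof of Lemma 3.5

Write $N=N(C)$ and $\varphi=\varphi_v$. Suppose that $N+1$ disjoint sets each have $\varphi\ge x>0$. Then their union $S$ has $\varphi(S)>2x$, since otherwise the vector $v_S$ and these sets would contradict the definition of $N$. Applying this three times, in groups of $N+1$, and using $\varphi\le1$, we obtain

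$$\text{there are no }(N+1)^3\text{ disjoint sets that each have }\varphi\ge1/8.\tag{4}$$

Let $n=2(N+1)^3$, so that $\delta=1/(4n)$, and suppose that $v$ has no $\delta$-prior. By the minimax theorem, there is a distribution on the sets $B$ with $\varphi(B)\ge1/4$ under which $\Pr[i\in B]<\delta$ for every $i$. Draw $B_1,\dots,B_n$ independently from this distribution, and let

$$B_j'=B_j\setminus\bigcup_{l\ne j}B_l.$$

These sets are disjoint.

Condition on $B_j$. The set $P=\{u\odot v/\|v\|_*:u\in U\}$ is closed under scaling down, so we can choose $\mu\in P$ with $\mu(B_j)=1/4$. Each machine lies in one of the other sets with probability at most $n\delta=1/4$. Hence $\mathbb E\,\mu(B_j\setminus B_j')\le1/16$. By Markov's inequality, with probability at least $1/2$ we have $\varphi(B_j')\ge\mu(B'_j)\ge1/8$.

So in some outcome at least $n/2=(N+1)^3$ of the sets $B_j'$ have $\varphi\ge1/8$. This contradicts (4). □
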